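\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Nonsmooth Nonconvex-Concave Minimax Optimization with\\ Exact Maximizers: Oracle Equivalence and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
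This paper studies the cost of finding a generalized Goldstein stationary point of the primal function $\Phi(x)=\max_{y\in\Y}f(x,y)$ over a compact convex set in $\R^{d_x}$, where $f$ is Lipschitz and concave in $y$ but need not be weakly convex in $x$. \citet{shi2026} solve this problem by finite differences of $\Phi$ and leave first-order methods open. We let each oracle call return the exact, unique maximizer $y^*(x)$, together with the exact value and one Clarke subgradient of $f$ at any chosen point. We prove that this oracle is worth no more than values of $\Phi$. In the worst case over the dimension and diameter of $\Y$, its randomized complexity equals that of zeroth-order Lipschitz minimization, up to arbitrarily small changes in the Lipschitz constant and the success probability. On a ball and at a fixed small accuracy, this complexity is $\Theta(d_x)$. If the diameter of $\Y$ is also fixed and only the two dimensions grow, then $\Omega(d_x^{1/2})$ calls are still necessary, and $\Omega(d_x^{1/3})$ under a fixed strong concavity. In contrast, a dimension-free number of calls suffices if the exact maximizer is replaced by a Gibbs sample at any sufficiently small positive temperature.
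\end{abstract}

\section{Introduction}

We study the minimax problem
\begin{equation}\label{eq:main}
\min_{x\in\X}\ \Phi(x)\triangleq\max_{y\in\Y}f(x,y),
\end{equation}
where $\X\subseteq\R^{d_x}$ and $\Y\subseteq\R^{d_y}$ are convex and compact, and $f$ is Lipschitz continuous and concave in $y$. We impose neither smoothness nor any form of convexity in $x$. Such problems arise when a nonsmooth model, for example a ReLU network, is trained against a worst-case reweighting of the data.

A standard approach is to maximize over $y$ and then differentiate in $x$. If $f$ is smooth or weakly convex in $x$, then Danskin's rule \citep{danskin1966} turns a maximizer $y^*(x)$ and one subgradient of $f$ into a subgradient of $\Phi$. This fact underlies gradient descent with a max-oracle \citep{jin2020} and two-timescale descent ascent \citep{lin2025}, whose rates do not depend on the dimension. For minimization alone, weak convexity is not needed: randomized first-order methods find Goldstein stationary points of Lipschitz functions at dimension-free rates \citep{zhang2020,cutkosky2023}.

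Recently, \citet{shi2026} removed weak convexity from problem \eqref{eq:main}. Their nested-loop method NL-PGFDA finds a generalized Goldstein stationary point (GGSP) of $\Phi$ by approximating $y^*$ at pairs of points and taking finite differences. It pays both for the inner maximization and for estimating a gradient from values, and they propose first-order methods as future work.

Danskin's rule fails in their setting, but this failure need not make the problem hard. For a $1$-Lipschitz function $\phi$, the objective $f(x,y)=\phi(y)-2\|x-y\|$ has primal function $\phi$, and $\nabla_xf$ says nothing about $\phi$. Yet $\nabla_xf+\nabla_yf=\nabla\phi(y)$ recovers the gradient at once. We therefore ask: \emph{if the inner maximization is free and exact, can some use of the gradients of $f$ outperform function values of $\Phi$?}

In this paper, we show that in the worst case it cannot. We consider the max-gradient oracle (MGO), which at a query $(x,y)$ returns $y^*(x)$, $\Phi(x)$, $f(x,y)$ and one Clarke subgradient of $f$. Every randomized algorithm that makes $T$ such calls can be simulated with $T$ values of $\Phi$, on suitable concave objectives with any prescribed Lipschitz primal function (Theorem~\ref{thm:sim}). The dual set in this simulation is a ball whose dimension and diameter are polynomial in $T$ and $d_x$. Hence, when $\Y$ is unrestricted, the two oracles have the same complexity for all values of the other parameters, up to an arbitrarily small slack in the Lipschitz constant and the success probability (Corollary~\ref{cor:equiv}).

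We then prescribe the diameter of $\Y$ and the strong concavity, leaving $d_y$ free, and prove lower bounds that remain polynomial in $d_x$ (Theorem~\ref{thm:lower}). Both constructions build a linear authentication code into a concave function. Finally, we observe that a low-temperature Gibbs sample of $y$ restores a dimension-free rate, although the exact maximizer does not (Theorem~\ref{thm:upper}). Table~\ref{tab:main} collects these results.

\begin{table}[t]
\centering
\caption{Oracle calls for finding an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$ in the nonconvex-concave (NC-C) and nonconvex-strongly-concave (NC-SC) cases. Here $L$ is the Lipschitz constant, $\mu$ is the strong concavity parameter, $D_y$ is the diameter of $\Y$, $\Delta$ is the initial gap, and $\bar\Delta=\Delta+\delta L$. The column ``WC'' records whether weak convexity is assumed. The two $\Omega$ bounds are for a ball $\X$ of radius $R$ and large $d_y$, under the conditions of Theorem~\ref{thm:lower}.}\label{tab:main}
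\resizebox{\linewidth}{!}{
\begin{tabular}{ccccc}
\toprule
Setting & Oracle & Result & Complexity & WC\\
\midrule
NC-SC & stochastic values of $f$ & \citet{shi2026} & $O\big(d_x^{7/2}d_yL^7\bar\Delta/(\mu^2\delta^3\epsilon^6)\big)$ & no\\
NC-SC & MGO & Theorem~\ref{thm:lower} & $\Omega\big(\min\{d_x,\ \sqrt{d_x}LD_y/(\epsilon R),\ (\sqrt{d_x}L^2/(\mu\epsilon R))^{2/3}\}\big)$ & no\\
\midrule
NC-C & MGO & Corollary~\ref{cor:equiv} & that of zeroth-order minimization (worst case over $\Y$) & no\\
NC-C & MGO & Theorem~\ref{thm:lower} & $\Omega\big(\min\{d_x,\ \sqrt{d_x}LD_y/(\epsilon R)\}\big)$ & no\\
NC-C & MGO & Theorem~\ref{thm:upper}(a) & $O\big(d_xL^2\bar\Delta/(\delta\epsilon^3)\big)$ & no\\
NC-C & MGO & Theorem~\ref{thm:upper}(b) & $O\big(L^2\bar\Delta/(\delta\epsilon^3)\big)$ & yes\\
NC-C & Gibbs, low temperature & Theorem~\ref{thm:upper}(c) & $O\big(L^2\bar\Delta/(\delta\epsilon^3)\big)$ & no\\
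\bottomrule
\end{tabular}}
\end{table}

\textbf{Paper Organization} Section~\ref{sec:prelim} states the assumptions and the convergence criterion, and Section~\ref{sec:oracle} defines the oracles. Section~\ref{sec:auth} develops the penalty shared by both constructions. Section~\ref{sec:equiv} establishes the equivalence with zeroth-order minimization. Sections~\ref{sec:lower} and~\ref{sec:upper} give explicit lower and upper bounds. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists open problems. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

In this section, we first describe the problem class, and then recall the notion of stationarity and the facts about smoothing that we use. Unmarked norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$.

\subsection{Assumptions}

Let $\X_\delta$ and $\Y_\delta$ be the closed $\delta$-neighborhoods of $\X$ and $\Y$. We fix an initial point $x_0\in\X$ and an open ball $U\supseteq\X_\delta$ centered at $x_0$.

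\begin{assumption}\label{asm:lip}
The function $f:U\times\R^{d_y}\to\R$ is locally Lipschitz, and it is $L$-Lipschitz on $U\times\Y_\delta$.
\end{assumption}

\begin{assumption}\label{asm:concave}
For some $\mu\ge0$ and every $x\in U$, the function $f(x,\cdot)+\frac{\mu}{2}\|\cdot\|^2$ is concave, and $f(x,\cdot)$ has a unique maximizer $y^*(x)$ over $\Y$.
\end{assumption}

\begin{assumption}\label{asm:gap}
The primal function satisfies $\Phi(x_0)=0$ and $\Phi\ge-\Delta$ on $\X$.
\end{assumption}

The normalization $\Phi(x_0)=0$ costs at most one oracle call. The function $\Phi$ is $L$-Lipschitz on $U$, being a maximum of $L$-Lipschitz functions. Our objectives are noiseless members of the class of \citet{shi2026}, so our lower bounds apply to that class.

\subsection{Generalized Goldstein Stationary Points}

The Clarke subdifferential $\partial h(x)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla h(x')$ as $x'\to x$ \citep{clarke1990}. The Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of the sets $\partial h(x')$ with $\|x'-x\|\le\delta$ \citep{goldstein1977}. We write $\Pi_\X$ for the projection onto $\X$.

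\begin{definition}[\citealp{liu2024}]
Let $G(x,g,\eta)=(x-\Pi_\X(x-\eta g))/\eta$. A point $x\in\X$ is an $(\eta,\delta,\epsilon)$-GGSP of $h$ if $\|G(x,g,\eta)\|\le\epsilon$ for some $g\in\partial_\delta h(x)$.
\end{definition}

The map $g\mapsto G(x,g,\eta)$ is $1$-Lipschitz. The next result is needed only for the upper bounds.

\begin{proposition}[\citealp{lin2022}]\label{prop:smooth}
Let $h$ be $L$-Lipschitz on $U$ and let $0<\rho\le\delta$. Put $h_\rho(x)=\E[h(x+\rho w)]$, where $w$ is uniform in the unit ball. Then $h_\rho$ is continuously differentiable near $\X$, and the following hold for $x\in\X$.
\begin{enumerate}
\item[(a)] $|h_\rho(x)-h(x)|\le\rho L$ and $\nabla h_\rho(x)=\E[\nabla h(x+\rho w)]\in\partial_\rho h(x)$.
\item[(b)] If $w'$ is uniform on the unit sphere, then $\frac{d_x}{2\rho}(h(x+\rho w')-h(x-\rho w'))w'$ has mean $\nabla h_\rho(x)$ and second moment at most $16\sqrt{2\pi}\,d_xL^2$.
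\end{enumerate}
\end{proposition}

\section{Oracles for Nonsmooth Minimax Optimization}\label{sec:oracle}

We call a vector a \emph{valid subgradient} of $h$ at a point if it belongs to the Clarke subdifferential there and equals the gradient whenever the gradient exists. One Borel choice, denoted by $\nabla^\circ h$, is the gradient where it exists and the shortest Clarke subgradient elsewhere. An \emph{instance} is an objective $f$ satisfying Assumptions~\ref{asm:lip}--\ref{asm:gap}, together with a Borel choice $g_f$ of valid subgradients.

\begin{definition}
At a query $(x,y)\in U\times\R^{d_y}$, the max-gradient oracle (MGO) returns
\[
\big(y^*(x),\ \Phi(x),\ f(x,y),\ g_f(x,y)\big).
\]
At a query $x\in U$, the value oracle of a function $\phi:U\to\R$ returns $\phi(x)$.
\end{definition}

An algorithm knows $\X$, $\Y$ and the parameters of the class. Its queries and its output $\hat x\in\X$ are arbitrary Borel functions of a random seed and the earlier answers. We make no linear-span or zero-respecting assumption. Under weak convexity, two MGO calls give a gradient of $\Phi$, by the following form of Danskin's rule.

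\begin{proposition}\label{prop:danskin}
Suppose that, for some $\lambda\ge0$, the function $f(\cdot,y)+\frac\lambda2\|\cdot\|^2$ is convex on $U$ for all $y\in\Y_\delta$. If $\Phi$ is differentiable at $x$, then every $(g_x,g_y)\in\partial f(x,y^*(x))$ has $g_x=\nabla\Phi(x)$.
\end{proposition}

\begin{remark}
As usual, the oracle returns one subgradient per call, and not the whole subdifferential. Our lower bounds cannot be avoided by staying away from kinks. They also cover algorithms that perturb their queries at random and therefore see only true gradients.
\end{remark}

\section{Linear Authentication by a Convex Penalty}\label{sec:auth}

Our objectives are minima of two concave functions of $y$. The first is the one that the algorithm sees, and the second carries the gradient of $\Phi$. To reach the second, the algorithm must produce a good dual point that is far from every linear combination of the maximizers it has received. The following penalty prevents this.

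Fix $T\ge1$, $K=T+1$ and $n\ge m$. Let the \emph{keys} $\Theta_1,\dots,\Theta_K\in\R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries. For $v\in\R^m$ and $z=(z_1,\dots,z_K)\in(\R^n)^K$, define
\begin{equation}\label{eq:gamma}
\Gamma(v,z)=\max_{k\in[K]}\|z_k-\Theta_kv\|.
\end{equation}
This function is convex, and it is $\sqrt{10}$-Lipschitz if all keys have norm at most $3$.

Consider a player whose private randomness is independent of the keys. In round $i\in[T]$, the player submits a message $b^i\in\R^m$ and a pair $(v^i,z^i)$. It is then told the tags $\Theta_1b^i,\dots,\Theta_Kb^i$, the smallest index $k_i$ that attains $\Gamma(v^i,z^i)$, and the entire key $\Theta_{k_i}$.

\begin{lemma}\label{lem:auth}
For every player, with probability at least $1-2K^Ke^{-n/4}$, all keys have norm at most $3$ and
\begin{equation}\label{eq:auth}
\Gamma(v^i,z^i)\ge\tfrac12\dist\big(v^i,\spn\{b^1,\dots,b^i\}\big)\qquad\text{for all }i\in[T].
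\end{equation}
\end{lemma}

The next lemma shows that one key is enough to answer a subgradient query, even at a tie.

\begin{lemma}\label{lem:subgrad}
Let $H(\omega,z)=\min\{h_1(\omega)-C\,\Gamma(A\omega,z),\ h_2(\omega)\}$, where $h_1,h_2$ are locally Lipschitz, $A$ is a matrix and $C>0$. Suppose that the first term attains the minimum at $(\omega,z)$. Let $k$ be the smallest index that attains $\Gamma(A\omega,z)$. Let $\nu$ be the unit vector along $z_k-\Theta_kA\omega$, or the first coordinate vector if this residual is zero. Then
\begin{equation}\label{eq:subgrad}
\big(\nabla^\circ h_1(\omega)+CA^\top\Theta_k^\top\nu,\ (0,\dots,0,-C\nu,0,\dots,0)\big),
\end{equation}
with $-C\nu$ in block $k$, is a valid subgradient of $H$ at $(\omega,z)$.
\end{lemma}

In both constructions, the instance uses \eqref{eq:subgrad} wherever the first term attains the minimum, and $\nabla^\circ H$ elsewhere. Rescaling the variables and adding a quadratic preserve validity. If some key has norm above $3$, we build the instance with all keys set to zero. Thus the keys of an instance always have norm at most $3$.

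\section{Equivalence with Zeroth-Order Minimization}\label{sec:equiv}

In this section, we first realize an arbitrary Lipschitz function as a primal function, and then show that the resulting MGO can be simulated from its values.

\subsection{A Concave Objective with a Prescribed Primal Function}

By translation and scaling, take $U$ to be the open unit ball, $x_0=0$ and $L=1$. Let $\phi$ be $1$-Lipschitz on $U$ with $\phi(0)=0$, so that $|\phi|\le1$. Fix $\beta\in(0,1)$ and put $N=\lceil2T^2/\beta\rceil$. Let $\Sigma\subseteq\R^N$ be the probability simplex. We refer to its vertices $e_1,\dots,e_N$ as \emph{labels}.

Write $v=(t,\alpha,w_1,\dots,w_N)\in\R\times\R^N\times(\R^{d_x})^N=\R^m$. We define the messages and a function that does not depend on $\phi$ by
\begin{align}
b(x,a)&=\big(\phi(x),\ a,\ a_1x,\dots,a_Nx\big),\qquad a\in\Sigma,\notag\\
h(x,v)&=\max_{a\in\Sigma}\Big\{t-(1+\beta)\sum_{j=1}^N\|w_j-a_jx\|-4\|\alpha-a\|_1\Big\}.\label{eq:h}
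\end{align}
Given a Lipschitz map $\chi:U\to\Sigma$, put $b_\chi(x)=b(x,\chi(x))$, and let $\ell\ge2$ be a Lipschitz constant of $b_\chi$. Take keys with $n=\max\{m,\lceil4\log(8K^K/\beta)\rceil\}$, and put $\Lambda=43\sqrt N/\beta$. For $y=\Lambda(v,z)$, the objective is
\begin{equation}\label{eq:fA}
f(x,y)=\min\Big\{h(x,v)-12\sqrt N\,\Gamma(v,z),\ \ \phi(x)-\frac\beta\ell\|v-b_\chi(x)\|\Big\}.
\end{equation}
The set $\Y$ is the ball of radius $6\Lambda\sqrt K$ about the origin. It depends on neither $\phi$ nor $\chi$.

\begin{lemma}\label{lem:validA}
The function \eqref{eq:fA} is $(1+2\beta)$-Lipschitz and concave in $y$. Its primal function is $\phi$, and its unique maximizer is $y^*(x)=\Lambda(b_\chi(x),\Theta_1b_\chi(x),\dots,\Theta_Kb_\chi(x))$.
\end{lemma}

The labels place the messages of different query points in different blocks. As a result, linear combinations of these messages do not reach the second term of \eqref{eq:fA}.

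\begin{lemma}\label{lem:span}
Suppose that $\chi$ maps each of $x^1,\dots,x^i\in U$ to a label, and maps distinct ones to distinct labels. Let $W=\spn\{b_\chi(x^1),\dots,b_\chi(x^i)\}$. Then for all $x\in U$ and $v\in\R^m$,
\[
h(x,v)\le\phi(x)-\frac\beta\ell\|v-b_\chi(x)\|+6\sqrt N\dist(v,W).
\]
\end{lemma}

\subsection{The Analysis of the Simulation}

Algorithm~\ref{alg:sim} runs a minimax algorithm $\A$ and always answers from the first term of \eqref{eq:fA}. It gives a fresh random label to each new query point. No continuous map does this exactly, but $\chi$ may oscillate at an arbitrarily fine scale without changing $\Y$ or the Lipschitz bound on $f$. We can therefore choose that scale after $\A$ is fixed.

\begin{algorithm}[t]
\caption{Simulation of $\A$ from Values of $\phi$}\label{alg:sim}
\begin{algorithmic}[1]
\STATE sample the keys and independent uniform indices $j_1,\dots,j_T\in[N]$
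\FOR{$i=1,\dots,T$}
\STATE receive the query $(x^i,y^i)$ from $\A$, write $y^i=\Lambda(v^i,z^i)$, and query $\phi(x^i)$
\STATE set $b^i=b^l$ if $x^i=x^l$ for some $l<i$, and $b^i=b(x^i,e_{j_i})$ otherwise
\STATE report the maximizer $\Lambda(b^i,\Theta_1b^i,\dots,\Theta_Kb^i)$ and the primal value $\phi(x^i)$
\STATE report the function value $h(x^i,v^i)-12\sqrt N\,\Gamma(v^i,z^i)$
\STATE report the vector \eqref{eq:subgrad} for $\omega=(x^i,v^i)$, $A(x,v)=v$, $h_1=h$ and $C=12\sqrt N$, with its $(v,z)$-part divided by $\Lambda$
\ENDFOR
\STATE \textbf{return} the output of $\A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let $T\ge1$ and $\beta\in(0,1)$, and let $R_U$ be the radius of $U$. There is a Euclidean ball $\Y$ with
\[
d_y=O(d_xT^3/\beta)\qquad\text{and}\qquad D_y=O\big(R_U(T/\beta)^{3/2}\big)
\]
for which the following holds. For every algorithm $\A$ that makes $T$ MGO calls, there is an algorithm $\B$ that makes $T$ value queries and has this property. For every $L$-Lipschitz $\phi:U\to\R$ with $\phi(x_0)=0$ and $\phi\ge-\Delta$ on $\X$, there is a random instance, independent of the seed of $\A$, such that:
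\begin{enumerate}
\item[(a)] every realization is $(1+2\beta)L$-Lipschitz, is concave in $y$ with unique maximizers, and has primal function $\phi$;
\item[(b)] the output of $\A$ on this instance and the output of $\B$ on $\phi$ have laws within total variation distance $\beta$.
\end{enumerate}
\end{theorem}

The theorem applies to any goal that depends only on the primal function. To state it for GGSPs, fix $\X,U,\Delta,\eta,\delta$ and $\epsilon$. Let $T_{\rm val}(L,p)$ be the least $T\ge1$ for which some algorithm with $T$ value queries finds an $(\eta,\delta,\epsilon)$-GGSP of every $\phi$ as in Theorem~\ref{thm:sim} with probability at least $p$. Let $T_{\rm MGO}(L,p)$ be the least $T\ge1$ such that, for every $d_y$ and $\Y$, some algorithm with $T$ MGO calls does the same for the primal function of every instance with $\mu=0$.

\begin{corollary}\label{cor:equiv}
For all $0<\beta<p<1$,
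\[
T_{\rm val}\Big(\frac{L}{1+2\beta},\,p-\beta\Big)\ \le\ T_{\rm MGO}(L,p)\ \le\ T_{\rm val}(L,p).
\]
\end{corollary}

\section{Lower Bounds for Prescribed Diameter and Strong Concavity}\label{sec:lower}

Theorem~\ref{thm:sim} lets $D_y$ grow with $T$. It therefore leaves room for a dimension-free bound that depends on $D_y$ or $1/\mu$. In this section, we first give a smaller construction for a nearly linear primal function, and then use it to exclude such a bound.

\subsection{The Hard Instance}

We again use normalized units. Let $\X$ be the closed unit ball and $U$ the open ball of radius $2$. Let $\Y$ be the ball of diameter $\bar D$ about the origin, and let $\bar\mu\ge0$. Suppose that
\begin{equation}\label{eq:K}
K=T+1\le\frac1{160}\min\Big\{d_x,\ \bar D\sqrt{d_x},\ \big(\sqrt{d_x}/\bar\mu\big)^{2/3}\Big\},
\end{equation}
where the last entry is omitted if $\bar\mu=0$. Put $\gamma=\sqrt{10K/d_x}$, and take keys with $m=d_x+1$ and $n=\max\{m,\lceil4\log(20K^K)\rceil\}$.

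For a unit vector $u$, let $s(x)$ be the projection of $\ip ux$ onto $[-2\gamma,2\gamma]$. For $y=(t,z)\in\R\times(\R^n)^K$, define
\begin{equation}\label{eq:fB}
\bar f(x,y)=\ip ux+\min\Big\{t-s(x)-6\,\Gamma\big((t,\gamma x),z\big),\ \ s(x)-t\Big\}-\frac{\bar\mu}2\|y\|^2.
\end{equation}
For a random $u$, an algorithm with $T$ values is unlikely to find a direction whose correlation with $u$ exceeds $\gamma$. It is therefore enough to authenticate messages of length $O(\gamma)$, and this keeps the maximizer small.

\begin{lemma}\label{lem:validB}
Under \eqref{eq:K}, the function $\bar f+\frac{\bar\mu}2\|y\|^2$ is $21$-Lipschitz and concave in $y$. The unique maximizer of $\bar f(x,\cdot)$ over $\Y$ is
\[
y^*(x)=\big(s(x),\ \Theta_1(s(x),\gamma x),\dots,\Theta_K(s(x),\gamma x)\big).
\]
The primal function is $\bar\Phi(x)=\ip ux-\frac{\bar\mu}2\|y^*(x)\|^2$, and $\bar\Phi-\ip u\cdot$ is $\frac1{16}$-Lipschitz on $U$.
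\end{lemma}

\subsection{The Complexity Analysis for the Hard Instance}

Rescaling \eqref{eq:fB} gives the following bound.

\begin{theorem}\label{thm:lower}
Let $\X$ be the closed ball of radius $R\ge2\delta$ about $x_0$, and let $U$ be the open ball of radius $2R$. Suppose that $\mu\ge0$, $D_y>0$ and
\[
\epsilon\le\frac L{168},\qquad\Delta\ge5\epsilon R,\qquad\eta\le\frac R{4\epsilon},\qquad\mu(D_y+2\delta)\le L.
\]
Let $T\ge1$ satisfy
\[
T+1\le10^{-5}\min\bigg\{d_x,\ \frac{\sqrt{d_x}\,LD_y}{\epsilon R},\ \Big(\frac{\sqrt{d_x}\,L^2}{\mu\epsilon R}\Big)^{2/3}\bigg\},
\]
where the last entry is omitted if $\mu=0$. Then there is a ball $\Y$ of diameter $D_y$ and dimension $d_y=O(Td_x+T^2\log T)$ with the following property. Every algorithm that makes $T$ MGO calls fails, on some instance and with probability at least $4/5$, to return an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$.
\end{theorem}

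\begin{corollary}\label{cor:fixed}
Fix $L,R,\Delta,\eta,\delta,\epsilon,\mu$ and $D_y$ as in Theorem~\ref{thm:lower}. In the worst case over $d_y$, success with probability $3/4$ requires $\Omega(d_x^{1/2})$ MGO calls if $\mu=0$, and $\Omega(d_x^{1/3})$ calls if $\mu>0$.
\end{corollary}

\begin{remark}
Some upper bound on $\eta$ is necessary, since every point of $\X$ is a GGSP when $\eta\ge2R/\epsilon$. The stepsize of order $\delta/(\sqrt{d_x}L)$ used by NL-PGFDA lies in the range of Theorem~\ref{thm:lower}.
\end{remark}

\section{Upper Bounds with Exact and Sampled Maximizers}\label{sec:upper}

In this section, we show that the linear dependence on $d_x$ is attained, and that it disappears when the maximizer is sampled. Suppose that $\Y$ has nonempty interior. At a query $x\in U$, the \emph{Gibbs oracle} at temperature $\tau>0$ draws $y\in\Y$ with density proportional to $e^{f(x,y)/\tau}$, and returns $y$ and $g_f(x,y)$. As for the MGO, we count calls and not the cost of implementing them.

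We use the online-to-nonconvex conversion of \citet{cutkosky2023} on a smoothed function, following \citet{kornowski2024}. Optimal methods under constraints are due to \citet{buzaglo2026}. We claim no novelty for this outer loop, and Appendix~\ref{app:upper} gives a short version of it for completeness.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:lip}--\ref{asm:gap} hold and let $\epsilon\le L$. Put $Q=L^2(\Delta+\delta L)/(\delta\epsilon^3)$. With probability at least $3/4$, one can find a point that is an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$ for every $\eta>0$, using:
\begin{enumerate}
\item[(a)] $O(d_xQ)$ values of $\Phi$, and hence $O(d_xQ)$ MGO calls;
\item[(b)] $O(Q)$ MGO calls, if $f$ is weakly convex as in Proposition~\ref{prop:danskin};
\item[(c)] $O(Q)$ calls to the Gibbs oracle at any temperature $\tau\in(0,\tau_0]$, if $\Y$ has nonempty interior. Here $\tau_0>0$ depends only on $d_x,d_y,L,D_y,\delta$ and $\epsilon$.
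\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give a tight bound and a separation between the two oracles.

\begin{corollary}\label{cor:tight}
Fix $L,R,\Delta,\eta,\delta$ and $\epsilon$ as in Theorem~\ref{thm:lower}. Let $\Y$ be a ball, and suppose that $D_y\ge\sqrt{d_x}$, $0\le\mu\le1/d_x$ and $\mu(D_y+2\delta)\le L$. In the worst case over $d_y$, success with probability $3/4$ takes $\Theta(d_x)$ MGO calls. It takes $O(1)$ calls to the Gibbs oracle at every sufficiently small positive temperature.
\end{corollary}

\section{Comparison with Related Work}\label{sec:related}

The closest work is that of \citet{shi2026}, from which we take the problem class and the primal criterion. NL-PGFDA solves $O(d_x^{3/2}L^3(\Delta+\delta L)/(\delta\epsilon^4))$ inner problems and uses each solution only to evaluate the objective. Corollary~\ref{cor:equiv} shows that, for exact solutions and bounds uniform in $\Y$, this use loses nothing even when gradients are available. Our lower bounds do not concern their other criterion, the Goldstein saddle stationary point.

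We relate our results to other work as follows.
\begin{enumerate}
\item Recent lower bounds for nonconvex minimax optimization \citep{wu2026,pan2026,szhang2026} treat smooth objectives and measure the dependence on accuracy and conditioning. For smooth objectives, the MGO supplies primal gradients by Proposition~\ref{prop:danskin}, so the obstruction studied here does not occur.
\item For Lipschitz minimization, the randomized first-order complexity is dimension-free, with optimal order $\delta^{-1}\epsilon^{-3}$ \citep{cutkosky2023,kornowski2026}. A dependence on the dimension is known to be necessary for deterministic algorithms \citep{ding2026} and for zeroth-order oracles \citep{hzhang2026,xia2026}. Our bounds hold for randomized algorithms with exact gradients.
\item Failures of Danskin's rule for nonsmooth objectives are known. \citet{pauwels2023} studies a corrected rule, which selects a subgradient at the maximizer whose $y$-part vanishes, and proves convergence for tame objectives. For linearly constrained bilevel problems, \citet{kpwzs2024} obtain a rate linear in the dimension from values, and a dimension-free rate when the optimal multiplier is also supplied. Our results show that, for problem \eqref{eq:main}, a dimension-free rate does require more than maximizers and ordinary subgradients.
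\item The penalty \eqref{eq:gamma} adapts the authentication codes of \citet{wegman1981}, in the linearly homomorphic form of \citet{agrawal2009}, to real vectors and Gaussian keys. Hiding many pieces under a maximum, so that each call reveals one, goes back to \citet{nemirovski1983}. The difficulty of learning a random linear function from few values is folklore, and the soft maximum behind Theorem~\ref{thm:upper}(c) is a classical smoothing device \citep{nesterov2005}. To our knowledge, the use of authentication to reduce a max-oracle to a value oracle is new.
\end{enumerate}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have shown that, without weak convexity and in the worst case over $\Y$, exact maximizers and subgradients of a concave objective are worth only the values of its primal function. A polynomial dependence on $d_x$ remains when all parameters other than the two dimensions are fixed.

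Several questions remain open. We have not shown that the exponents $1/2$ and $1/3$ in Corollary~\ref{cor:fixed} are tight. Corollary~\ref{cor:equiv} reduces the joint dependence on $d_x$, $\delta$ and $\epsilon$ to a question about exact-value minimization, which we do not settle here. Finally, our instances are nonsmooth in $y$, and it would be interesting to know whether smoothness in $y$ makes gradients useful again.

\begin{thebibliography}{99}
\small
\bibitem[Agrawal and Boneh(2009)]{agrawal2009} S. Agrawal and D. Boneh. Homomorphic MACs: MAC-based integrity for network coding. In \emph{ACNS}, 2009.
\bibitem[Buzaglo and Kornowski(2026)]{buzaglo2026} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem[Clarke(1990)]{clarke1990} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
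\bibitem[Cutkosky et al.(2023)]{cutkosky2023} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem[Danskin(1966)]{danskin1966} J. M. Danskin. The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics}, 1966.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\bibitem[Ding and Yuan(2026)]{ding2026} Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
\bibitem[Goldstein(1977)]{goldstein1977} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 1977.
\bibitem[Jin et al.(2020)]{jin2020} C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.
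\bibitem[Kornowski(2026)]{kornowski2026} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem[Kornowski and Shamir(2024)]{kornowski2024} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{JMLR}, 2024.
\bibitem[Kornowski et al.(2024)]{kpwzs2024} G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.
\bibitem[Lin et al.(2022)]{lin2022} T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In \emph{NeurIPS}, 2022.
\bibitem[Lin et al.(2025)]{lin2025} T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. \emph{JMLR}, 2025.
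\bibitem[Liu et al.(2024)]{liu2024} Z. Liu, C. Chen, L. Luo, and B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In \emph{ICML}, 2024.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2005)]{nesterov2005} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 2005.
\bibitem[Pan et al.(2026)]{pan2026} S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem[Pauwels(2023)]{pauwels2023} E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. \emph{Set-Valued and Variational Analysis}, 2023.
\bibitem[Shi and Luo(2026)]{shi2026} J. Shi and L. Luo. Nonsmooth nonconvex-concave minimax optimization: Convergence criteria and algorithms. arXiv:2604.21371, 2026.
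\bibitem[Wegman and Carter(1981)]{wegman1981} M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 1981.
\bibitem[Wu et al.(2026)]{wu2026} Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem[Xia and Yuan(2026)]{xia2026} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[H. Zhang et al.(2026)]{hzhang2026} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem[J. Zhang et al.(2020)]{zhang2020} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
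\bibitem[S. Zhang et al.(2026)]{szhang2026} S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Results in Sections \ref{sec:oracle} and \ref{sec:auth}}

\subsection{Proof of Proposition \ref{prop:danskin}}
\begin{proof}
If $f$ is differentiable at $(x,y)\in U\times\Y_\delta$ and $g_x=\nabla_xf(x,y)$, then weak convexity gives
\[
f(x',y)\ge f(x,y)+\ip{g_x}{x'-x}-\tfrac\lambda2\|x'-x\|^2\qquad\text{for all }x'\in U.
\]
This inequality is preserved by limits and by convex combinations of $g_x$. Since $\Y_\delta$ contains a neighborhood of $y^*(x)$, it holds at $y=y^*(x)$ for every $(g_x,g_y)\in\partial f(x,y^*(x))$. Hence $\Phi(x')\ge\Phi(x)+\ip{g_x}{x'-x}-\frac\lambda2\|x'-x\|^2$, which forces $g_x=\nabla\Phi(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:auth}}
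\begin{proof}
An $n\times m$ standard Gaussian matrix has norm above $\sqrt n+\sqrt m+r$ with probability at most $e^{-r^2/2}$ \citep[Theorem II.13]{davidson2001}. Taking $r=\sqrt n$, we see that some key has norm above $3$ with probability at most $Ke^{-n/2}$.

Now fix the private randomness of the player. For a sequence $\pi\in[K]^T$, consider the modified game in which round $i$ reports the index $\pi_i$ and the key $\Theta_{\pi_i}$, whether or not $\pi_i$ attains the maximum. Since $K>T$, some index $k$ does not occur in $\pi$. Condition on all keys other than $\Theta_k$. In the modified game, the triple $(b^i,v^i,z^i)$ is then a function of $\Theta_kb^1,\dots,\Theta_kb^{i-1}$.

Let $W_i=\spn\{b^1,\dots,b^i\}$. Given $\Theta_kb^1,\dots,\Theta_kb^i$, the restriction of $\Theta_k$ to $W_i^\perp$ has its original Gaussian law. This follows by induction on $i$. The component of $b^i$ orthogonal to $W_{i-1}$ is determined by the past, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

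Put $r=\dist(v^i,W_i)$. Under the same conditioning, $z^i_k-\Theta_kv^i$ is Gaussian with covariance $(r^2/n)I_n$ and some mean. For a standard Gaussian $\xi\in\R^n$ and any vector $c$, we have $\E e^{-\frac32\|\xi+c\|^2}\le4^{-n/2}$. Markov's inequality gives
\[
\Pr\big(\|\xi+c\|^2\le n/4\big)\le e^{3n/8}\,2^{-n}\le e^{-n/4}.
\]
Thus $\|z^i_k-\Theta_kv^i\|<r/2$ has probability at most $e^{-n/4}$; when $r=0$ it is impossible. So \eqref{eq:auth} fails in the modified game with probability at most $Te^{-n/4}$.

The true game coincides with the modified game for $\pi=(k_1,\dots,k_T)$. A union bound over all $K^T$ sequences bounds the total failure probability by $TK^Te^{-n/4}+Ke^{-n/2}\le2K^Ke^{-n/4}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:subgrad}}
\begin{proof}
Let $z(r)$ be obtained from $z$ by adding $r\nu$ to block $k$. For $r>0$, the residual in block $k$ is nonzero and points along $\nu$, and $\Gamma(A\omega,z(r))=\Gamma(A\omega,z)+r$. Hence $k$ is the only maximizing index at $(\omega,z(r))$, and the first term of $H$ is strictly smaller than the second. Near this point, $H$ is the sum of $h_1$ and the continuously differentiable function $-C\|z_k-\Theta_kA\omega\|$. Therefore \eqref{eq:subgrad} belongs to $\partial H(\omega,z(r))$ for every $r>0$. The Clarke subdifferential has a closed graph, so \eqref{eq:subgrad} belongs to $\partial H(\omega,z)$.

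Suppose now that $H$ is differentiable at $(\omega,z)$. We have $H(\omega,z(r))=H(\omega,z)-Cr$ for $r>0$, so $H(\omega,z(-r))>H(\omega,z)$ for small $r>0$. Since $H\le h_2(\omega)$ along this line, the first term is strictly smaller than the second at $(\omega,z)$. Moreover, $\Gamma$ decreases when only block $k$ is moved, so $k$ is the only maximizing index and its residual is nonzero. The local representation above thus holds at $(\omega,z)$ itself. It follows that $h_1$ is differentiable at $\omega$ and that \eqref{eq:subgrad} equals $\nabla H(\omega,z)$.
\end{proof}

\section{Proofs for Results in Section \ref{sec:equiv}}

\subsection{Proof of Lemma \ref{lem:validA}}
\begin{proof}
The expression in braces in \eqref{eq:h} is jointly concave in $(v,a)$, so $h(x,\cdot)$ is concave. Both terms of \eqref{eq:fA} are therefore concave in $y$, and so is their minimum.

For fixed $a\in\Sigma$, the same expression is $(1+\beta)$-Lipschitz in $x$. Its Lipschitz constant in $v$ is at most $\sqrt{1+4N+16N}\le5\sqrt N$. The function $h$ inherits both bounds. Hence each term of \eqref{eq:fA} is $(1+\beta)$-Lipschitz in $x$, and has Lipschitz constant at most $(5+12\sqrt{10})\sqrt N\le43\sqrt N$ in $(v,z)$. So $f$ is $\beta$-Lipschitz in $y$ and $(1+2\beta)$-Lipschitz jointly.

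We always have $h(x,v)\le t$. At $v=b_\chi(x)$, the choice $a=\chi(x)$ attains this bound, so $h(x,b_\chi(x))=\phi(x)$. The second term of \eqref{eq:fA} shows that $f\le\phi(x)$, with equality only if $v=b_\chi(x)$. For this $v$, equality holds exactly when $\Gamma(v,z)=0$. This identifies the unique maximizer over $\R^{d_y}$. Since $\|b_\chi(x)\|^2\le3$, its norm is at most $\Lambda\sqrt{3+27K}\le6\Lambda\sqrt K$, so it lies in $\Y$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:span}}
\begin{proof}
First let $v=(t,\alpha,w_1,\dots,w_N)\in W$. Let $p_j$ be the point among $x^1,\dots,x^i$ with label $e_j$. If there is no such point, then $\alpha_j=0$, and we set $p_j=x$. Distinct points have distinct labels, so
\[
v=\sum_j\alpha_jb_\chi(p_j),\qquad t=\sum_j\alpha_j\phi(p_j),\qquad w_j=\alpha_jp_j.
\]
Let $a\in\Sigma$ attain the maximum in \eqref{eq:h}, and put $q=\|\alpha-a\|_1$ and $r=\sum_ja_j\|p_j-x\|$. Using $|\phi|\le1$, $\|p_j\|\le1$ and the Lipschitz property of $\phi$, we obtain
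\[
t\le\sum_ja_j\phi(p_j)+q\le\phi(x)+r+q,\qquad\sum_j\|w_j-a_jx\|\ge r-q.
\]
Therefore
\[
h(x,v)\le\phi(x)+r+q-(1+\beta)(r-q)-4q\le\phi(x)-\beta(r+q).
\]
On the other hand,
\[
\|v-b_\chi(x)\|\le\Big\|\sum_j(\alpha_j-a_j)b_\chi(p_j)\Big\|+\sum_ja_j\|b_\chi(p_j)-b_\chi(x)\|\le\sqrt3\,q+\ell r\le\ell(r+q).
\]
This proves the claim on $W$. The function $v\mapsto h(x,v)+\frac\beta\ell\|v-b_\chi(x)\|$ is $6\sqrt N$-Lipschitz, so the general case follows by projecting $v$ onto $W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}
\begin{proof}
It suffices to treat the normalized case, since a normalized objective $f$ gives the general one as $LR_Uf((x-x_0)/R_U,y/R_U)$. The dimension $m+Kn$ and the diameter $12\Lambda\sqrt K$ have the stated orders. Let $\B$ be Algorithm~\ref{alg:sim}, and fix $\phi$. We call the run of $\A$ inside $\B$ the simulated run.

\emph{Two good events.} In round $i$, the answer of $\B$ depends on the keys only through the tags of $b^i$, the index $k_i$ and the key $\Theta_{k_i}$. The simulated run is thus a player in the sense of Section~\ref{sec:auth}. Let $E_1$ be the event in Lemma~\ref{lem:auth}. It fails with probability at most $\beta/4$, by the choice of $n$. Let $E_2$ be the event that $j_1,\dots,j_T$ are distinct. It fails with probability at most $T^2/(2N)\le\beta/4$.

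\emph{The grid.} Partition $\R^{d_x}$ into cubes of side $r\in(0,1)$, with a uniform random shift that is independent of the simulated run. Let $E_3$ be the event that distinct query points lie in distinct cubes, and that every query point has $\ell_\infty$-distance more than $r^2$ from the boundary of its cube. Then
\[
\Pr(E_3^c)\le\Pr\big(0<\|x^i-x^l\|\le r\sqrt{d_x}\ \text{ for some }i,l\big)+2d_xTr.
\]
The simulated run does not depend on $r$, so the right side tends to zero as $r\to0$. Fix $r$, depending on $\A$ and $\phi$, such that $\Pr(E_3^c)\le\beta/2$.

\emph{The instance.} Give the label $e_{j_i}$ to a cube that is first visited in round $i$. Give independent uniform labels to the cubes that are never visited. The index $j_i$ is independent of everything that determines $x^i$. By the principle of deferred decisions, the labels of the cubes are therefore independent and uniform, conditionally on the seed of $\A$, the keys and the shift.

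Let $\chi(x)$ be the average of the resulting piecewise constant map over $x+[-r^2,r^2]^{d_x}$. Then $\chi$ is Lipschitz and takes values in $\Sigma$. Use it to define the instance \eqref{eq:fA}. This instance depends only on $\phi$, the keys, the shift and the labels of the cubes, so it is independent of the seed of $\A$. Lemma~\ref{lem:validA} gives part (a).

\emph{The two runs agree.} Suppose that $E_1\cap E_2\cap E_3$ holds. By $E_3$, we have $b^i=b_\chi(x^i)$ for all $i$, so the reported maximizers and primal values are correct. By $E_2$ and $E_3$, Lemma~\ref{lem:span} applies to $x^1,\dots,x^i$. Combining it with \eqref{eq:auth} gives
\[
h(x^i,v^i)-12\sqrt N\,\Gamma(v^i,z^i)\le\phi(x^i)-\frac\beta\ell\|v^i-b_\chi(x^i)\|.
\]
Thus the first term of \eqref{eq:fA} attains the minimum at every query, and the reported values and subgradients are those of the instance. By induction on $i$, the run of $\A$ on the instance, with the same seed, equals the simulated run. The three events hold together with probability at least $1-\beta$, which proves part (b).
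\end{proof}

\subsection{Proof of Corollary \ref{cor:equiv}}
\begin{proof}
The second inequality holds because each MGO call returns a value of the $L$-Lipschitz function $\Phi$. For the first, let $T=T_{\rm MGO}(L,p)$, and apply Theorem~\ref{thm:sim} with $L/(1+2\beta)$ in place of $L$. For the resulting ball $\Y$, some algorithm $\A$ with $T$ calls succeeds with probability at least $p$ on every instance. It does so on the random instance as well, since that instance is independent of its seed. The primal function is always $\phi$, so $\B$ returns a GGSP of $\phi$ with probability at least $p-\beta$.
\end{proof}

\section{Proofs for Results in Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:validB}}
\begin{proof}
Condition \eqref{eq:K} implies
\begin{equation}\label{eq:params}
\gamma\le\frac14,\qquad9\sqrt K\gamma\le\frac{9\sqrt{10}}{160}\bar D<\frac{\bar D}2,\qquad36\bar\mu K\gamma\le\frac{36\sqrt{10}}{160^{3/2}}<\frac1{16}.
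\end{equation}
The function $\bar f+\frac{\bar\mu}2\|y\|^2$ has the form in Lemma~\ref{lem:subgrad}, with $\omega=(x,t)$, $A\omega=(t,\gamma x)$, $C=6$ and
\[
h_1(x,t)=\ip ux-s(x)+t,\qquad h_2(x,t)=\ip ux+s(x)-t.
\]
Both of its terms are concave in $y$. Their Lipschitz constants are at most $\sqrt2+6\sqrt{10}<21$ and $\sqrt5$, respectively.

Let $y^*(x)$ denote the vector in the statement. From $|s(x)|\le2\gamma$, $\|x\|<2$ and $\|\Theta_k\|\le3$, we get
\begin{equation}\label{eq:ystar}
\|y^*(x)\|\le9\sqrt K\gamma,\qquad\|y^*(x)-y^*(x')\|\le4\sqrt K\|x-x'\|.
\end{equation}
In particular, $y^*(x)\in\Y$ by \eqref{eq:params}.

Put $M=\max\{|t-s(x)|,\,3\Gamma((t,\gamma x),z)\}$. The minimum in \eqref{eq:fB} is at most $-|t-s(x)|$. It is also at most the average of its two entries, which is $-3\Gamma$. Hence it is at most $-M$, and it vanishes at $y^*(x)$. For each $k$,
\[
\|z_k-\Theta_k(s(x),\gamma x)\|\le\Gamma((t,\gamma x),z)+3|t-s(x)|\le\tfrac{10}3M,
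\]
so $\|y-y^*(x)\|\le4\sqrt KM$. The quadratic term is concave, so \eqref{eq:ystar} gives
\[
\bar f(x,y)-\bar f(x,y^*(x))\le-M+\bar\mu\|y^*(x)\|\,\|y-y^*(x)\|\le-\frac{1-36\bar\mu K\gamma}{4\sqrt K}\|y-y^*(x)\|.
\]
By \eqref{eq:params}, the point $y^*(x)$ is the unique maximizer, and the formula for $\bar\Phi$ follows. Finally, \eqref{eq:ystar} shows that $\frac{\bar\mu}2\|y^*(\cdot)\|^2$ has Lipschitz constant at most $36\bar\mu K\gamma<1/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{Scaling.} Take $x_0=0$, and put
\[
\Lambda=\frac{168\epsilon R}L\le R,\qquad\bar D=\frac{D_y}\Lambda,\qquad\bar\mu=\frac{\mu\Lambda^2}{4\epsilon R}=\frac{7056\,\mu\epsilon R}{L^2},\qquad f(x,y)=4\epsilon R\,\bar f\Big(\frac xR,\frac y\Lambda\Big).
\]
The hypothesis on $T$ implies \eqref{eq:K}, because $160\max\{168,7056^{2/3}\}<10^5$. The dimension $d_y=1+Kn$ has the stated order.

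By Lemma~\ref{lem:validB}, the function $f+\frac\mu2\|y\|^2$ is concave in $y$ and has Lipschitz constant at most $84\epsilon R/\Lambda=L/2$. On $\Y_\delta$, the quadratic term has Lipschitz constant at most $\mu(D_y/2+\delta)\le L/2$. Also $\Phi(0)=0$, and $\Phi\ge-\frac{17}{16}\cdot4\epsilon R\ge-\Delta$ on $\X$. So Assumptions~\ref{asm:lip}--\ref{asm:gap} hold.

A point $x$ is an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$ exactly when $x/R$ is an $(\bar\eta,\delta/R,1/4)$-GGSP of $\bar\Phi$, where $\bar\eta=4\epsilon\eta/R\le1$. We work with $\bar f$ from now on, and we draw $u$ uniformly from the unit sphere, independently of the keys.

\emph{The simulated run.} At a query $(x^i,y^i)$ with $y^i=(t^i,z^i)$, put
\[
a_i=\ip u{x^i},\qquad b^i=(a_i,\gamma x^i),\qquad v^i=(t^i,\gamma x^i).
\]
Report the maximizer $\tilde y^i=(a_i,\Theta_1b^i,\dots,\Theta_Kb^i)$, the primal value $a_i-\frac{\bar\mu}2\|\tilde y^i\|^2$, and the function value $t^i-6\Gamma(v^i,z^i)-\frac{\bar\mu}2\|y^i\|^2$. As the subgradient, report \eqref{eq:subgrad} with $h_1(x,t)$ replaced by $t$, plus the gradient of the quadratic term. Let $\hat x$ be the output of this run, and let $P$ be the orthogonal projection onto $\spn\{x^1,\dots,x^T,\hat x\}$.

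\emph{Two good events.} Fix the keys and the seed. The simulated run depends on $u$ only through $a_1,\dots,a_T$. Apply Gram--Schmidt to $x^1,\dots,x^T,\hat x$, adding a new direction whenever a vector is dependent on the previous directions. This gives orthonormal vectors $q_1,\dots,q_K$, where $q_i$ is determined by $\ip u{q_1},\dots,\ip u{q_{i-1}}$. Given these inner products, the remaining part of $u$ is uniform on a sphere in the orthogonal complement. By induction, $(\ip u{q_i})_{i\le K}$ has the law of the first $K$ coordinates of $u$. Hence $\E\|Pu\|^2\le K/d_x$, and $\|Pu\|\le\gamma$ with probability at least $9/10$.

Next, regard $u$ and the seed as private randomness. The simulated run is then a player as in Section~\ref{sec:auth}. By the choice of $n$, the event in Lemma~\ref{lem:auth} has probability at least $9/10$. Assume from now on that both events hold, which happens with probability at least $4/5$.

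\emph{The two runs agree.} We have $|a_i|\le\gamma\|x^i\|<2\gamma$. So $s(x)=\ip ux$ and $h_1(x,t)=t$ for $x$ near $x^i$, and the reported maximizers and primal values are correct. Every vector in $\spn\{b^1,\dots,b^i\}$ has the form $b'=(\ip u{x'},\gamma x')$ with $x'$ in the range of $P$. For such a vector,
\[
|t^i-a_i|\le|t^i-\ip u{x'}|+\gamma\|x'-x^i\|\le\sqrt2\,\|v^i-b'\|.
\]
Thus \eqref{eq:auth} gives $\Gamma(v^i,z^i)\ge|t^i-a_i|/3$, and so
\[
t^i-a_i-6\Gamma(v^i,z^i)\le a_i-t^i.
\]
The first entry attains the minimum in \eqref{eq:fB} at every query. All simulated answers are therefore those of the instance, and the true run also returns $\hat x$.

\emph{The output is not stationary.} We have $\|\hat x\|\le1$ and $|\ip u{\hat x}|\le\gamma\le1/4$. Write $\Pi_\X(\hat x-\bar\eta u)=\lambda(\hat x-\bar\eta u)$, where $1/(1+\bar\eta)\le\lambda\le1$. Then $(1-\lambda)/\bar\eta\le\lambda$ and $\lambda\ge1/2$, so
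\[
\ip u{G(\hat x,u,\bar\eta)}=\lambda+\frac{1-\lambda}{\bar\eta}\ip u{\hat x}\ge\frac34\lambda\ge\frac38.
\]
By Lemma~\ref{lem:validB}, every $g\in\partial_{\delta/R}\bar\Phi(\hat x)$ satisfies $\|g-u\|\le1/16$. Hence $\|G(\hat x,g,\bar\eta)\|\ge5/16>1/4$.

The algorithm thus fails with probability at least $4/5$ on the random instance. By averaging, it does so on some fixed instance. Corollary~\ref{cor:fixed} follows by letting $d_x$ grow.
\end{proof}

\section{Proofs for Results in Section \ref{sec:upper}}\label{app:upper}

Put $\rho=\delta/3$ and $\bar\Delta=\Delta+\delta L$. We first analyze the outer loop, and then supply three gradient estimators.

\begin{lemma}\label{lem:outer}
Let $\psi$ be continuously differentiable near $\X$. Suppose that $\psi(x_0)-\min_\X\psi\le\bar\Delta$, and that $\nabla\psi(x)$ is within $\epsilon/4$ of a point of $\partial_\rho\Phi(x)$ for every $x\in\X$. Suppose that unbiased estimates of $\nabla\psi$ with second moment at most $\sigma^2$ are available on $\X$. Let $S=\lceil64\bar\Delta/(\rho\epsilon)\rceil$ and $J=\lceil(64\sigma/\epsilon)^2\rceil$. Then $SJ$ estimates suffice to find, with probability at least $3/4$, a point that is an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$ for every $\eta>0$.
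\end{lemma}

\begin{proof}
Run epochs $s=0,\dots,S-1$. In epoch $s$, let $\mathcal C_s=\{a:x_s+a\in\X,\ \|a\|\le\rho\}$, $p_0=x_s$ and $a_1=0$. For $i=1,\dots,J$, set $p_i=p_{i-1}+a_i/J$, draw $q_i$ uniformly from the segment $[p_{i-1},p_i]$, obtain an estimate $g_i$ of $\nabla\psi(q_i)$, and update
\[
a_{i+1}=\Pi_{\mathcal C_s}\Big(a_i-\frac\rho{\sigma\sqrt J}\,g_i\Big).
\]
Put $x_{s+1}=p_J$, $\bar g_s=\frac1J\sum_ig_i$ and $V_s=\max_{a\in\mathcal C_s}\ip{-\bar g_s}a\ge0$. The set $\mathcal C_s$ is convex and contains $0$, so all $p_i$ and $q_i$ lie in $x_s+\mathcal C_s$.

Expanding $\|a_{i+1}-a\|^2$ and summing gives, for every $a\in\mathcal C_s$,
\[
\sum_i\ip{g_i}{a_i-a}\le\frac{\rho\sigma\sqrt J}2+\frac\rho{2\sigma\sqrt J}\sum_i\|g_i\|^2.
\]
Integrating $\nabla\psi$ along each segment, we obtain
\[
\E[\psi(x_{s+1})-\psi(x_s)]=\frac1J\,\E\sum_i\ip{g_i}{a_i}\le-\E V_s+\frac{\rho\sigma}{\sqrt J}.
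\]
Now choose $s$ uniformly at random. Summing over the epochs gives $\E V_s\le\rho\epsilon/32$. The estimation errors are martingale differences, so $\E\|\bar g_s-\frac1J\sum_i\nabla\psi(q_i)\|\le\sigma/\sqrt J\le\epsilon/64$. By Markov's inequality, with probability at least $1-\frac18-\frac1{16}>\frac34$,
\[
V_s<\frac{\rho\epsilon}4\qquad\text{and}\qquad\Big\|\bar g_s-\frac1J\sum_i\nabla\psi(q_i)\Big\|\le\frac\epsilon4.
\]

Assume these two bounds. Return $\hat x=\Pi_\X(x_s-\frac{4\rho}\epsilon\bar g_s)$, and put $r=\hat x-x_s$. The vector $\nu=-\bar g_s-\frac\epsilon{4\rho}r$ is normal to $\X$ at $\hat x$. Hence $\ip{-\bar g_s}r\ge\frac\epsilon{4\rho}\|r\|^2$, and $G(\hat x,-\nu,\eta)=0$ for every $\eta$. If $\|r\|\ge\rho$, then $\rho r/\|r\|\in\mathcal C_s$ would give $V_s\ge\rho\epsilon/4$. So $\|r\|<\rho$.

Every $q_i$ is therefore within $2\rho$ of $\hat x$, and $\partial_\rho\Phi(q_i)\subseteq\partial_\delta\Phi(\hat x)$. By convexity, some $g\in\partial_\delta\Phi(\hat x)$ satisfies $\|g-\bar g_s\|\le\epsilon/2$. We conclude that $\|G(\hat x,g,\eta)\|\le\|g+\nu\|\le3\epsilon/4$.
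\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For part (a), take $\psi=\Phi_\rho$. By Proposition~\ref{prop:smooth}, Lemma~\ref{lem:outer} applies with $\sigma^2=16\sqrt{2\pi}\,d_xL^2$, and each estimate uses two values of $\Phi$.

For part (b), keep the same $\psi$. To estimate $\nabla\psi(x)$, draw $x'$ uniformly from the ball of radius $\rho$ about $x$. Use two calls to obtain the $x$-part of $g_f(x',y^*(x'))$. By Rademacher's theorem and Proposition~\ref{prop:danskin}, it equals $\nabla\Phi(x')$ almost surely. So Lemma~\ref{lem:outer} applies with $\sigma=L$.

For part (c), define the $L$-Lipschitz function
\[
\Phi^\tau(x)=\tau\log\Big(\frac1{\operatorname{vol}(\Y)}\int_\Y e^{f(x,y)/\tau}\,dy\Big).
\]
For $\lambda\in(0,1)$, restricting the integral to $y^*(x)+\lambda(\Y-y^*(x))$ shows that
\[
0\le\Phi(x)-\Phi^\tau(x)\le\lambda LD_y+\tau d_y\log(1/\lambda).
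\]
Choose $\lambda=\min\{1/2,\ \rho\epsilon/(8d_xLD_y)\}$ and $\tau_0=\rho\epsilon/(8d_xd_y\log(1/\lambda))$. For $\tau\le\tau_0$, the right side is at most $\rho\epsilon/(4d_x)$.

Take $\psi=(\Phi^\tau)_\rho$. Its initial gap is at most $\Delta+2\rho L+\rho\epsilon/4\le\bar\Delta$. The formula for the mean in Proposition~\ref{prop:smooth}(b) gives $\|\nabla\psi-\nabla\Phi_\rho\|\le\epsilon/4$ on $\X$.

By the theorems of Rademacher and Fubini, for almost every $x'$ the function $f$ is differentiable at $(x',y)$ for almost every $y\in\Y$. At such an $x'$, dominated convergence shows that $\nabla\Phi^\tau(x')$ is the mean of $\nabla_xf(x',y)$ under the Gibbs density. Call the Gibbs oracle at a uniform point of the ball of radius $\rho$ about $x$. The $x$-part of the returned subgradient then has mean $\nabla\psi(x)$ and norm at most $L$. Lemma~\ref{lem:outer} applies with $\sigma=L$.
\end{proof}

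\subsection{Proof of Corollary \ref{cor:tight}}
\begin{proof}
When $D_y\ge\sqrt{d_x}$ and $\mu\le1/d_x$, each entry of the minimum in Theorem~\ref{thm:lower} is at least a fixed multiple of $d_x$. This gives the lower bound. The quantity $Q$ is fixed, so parts (a) and (c) of Theorem~\ref{thm:upper} give the two upper bounds.
\end{proof}

\end{document}
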